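# Robust Multivariate Polynomial Regression at Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the number of random samples needed for robust polynomial regression in any fixed number of variables, including the leading constant, and attain it in polynomial time. Let $p$ have degree at most $d$ in each of $n$ variables, and let $D=(d+1)^n$. Each of $M$ product-Chebyshev or uniform samples is an outlier with probability at most $\rho$, and the other labels have error at most an unknown $\sigma$. For adversarial outlier values and $\rho<1/2$, we show that $(1+\varepsilon)D/(1-2\rho)$ samples suffice. For diffuse random outlier errors and any $\rho<1$, $(1+\varepsilon)D/(1-\rho)$ samples suffice. Neither constant can be lowered, even at zero noise. Above these thresholds our algorithm has supremum error at most $A\sigma$, where $\log A=O(1+(d^n\log d/M)^{1/n})$ for Chebyshev samples and $\log A=O(\log d+(d^{2n}/M)^{1/n})$ for uniform samples. The first order is optimal for every $M$, and the second for every $M\le(d^2/\log d)^n$. Recovery is exact at $\sigma=0$, and the bound on the number of operations is independent of the sizes of the signal, the noise and the outliers. The main ingredient is a hereditary norming theorem: with high probability, *every* subset of a random sample that exceeds the critical density on a fixed coarse grid is norming with an arbitrarily small exponential loss. A folding identity then reduces the problem to exhaustive searches on windows of $O(\log d)$ samples.

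## 1 Introduction and main result

Known efficient algorithms for supremum-norm regression with a constant fraction of outliers need an inlier majority in every cell of a fine grid. This costs order $D\log D$ samples to learn $D$ coefficients. We ask how many samples the problem itself requires, what accuracy is possible at each sample size, and whether efficiency costs anything.

Let $\mathcal P_{d,n}$ be the space of real polynomials of degree at most $d$ in each of $n$ variables. Put $D=(d+1)^n$, and let $\|q\|_\infty$ be the supremum of $|q|$ on $[-1,1]^n$. We observe $(X_i,Y_i)_{i\in[M]}$. The $X_i$ are i.i.d., either uniform on the cube or product-Chebyshev, with density $\prod_j\pi^{-1}(1-x_j^2)^{-1/2}$. The hidden indicators $O_i\in\{0,1\}$ are independent of each other and of the locations, and $\mathbb P(O_i=1)\le\rho$. Index $i$ is an *inlier* if $O_i=0$. We consider two models for the labels of an unknown $p\in\mathcal P_{d,n}$, each with its own *capacity* $\alpha$.

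**(A) Adversarial outliers.** Here $\rho<1/2$ and $\alpha:=1-2\rho$. The only constraint is $|Y_i-p(X_i)|\le\sigma$ at the inliers. This is the model of [2, 14, 17].

**(B) Diffuse outliers.** Here $\rho<1$ and $\alpha:=1-\rho$. The constraint is $|Y_i-p(X_i)-O_i\xi_i|\le\sigma$ for all $i$. Conditionally on $(X,O)$, the $\xi_i$ are independent and satisfy

$$\mathbb P\big(|\xi_i-a|\le t|\xi_i|\big)\le\omega(t)\qquad(a\in\mathbb R,\ 0<t<1),\tag{1.1}$$

for a fixed function $\omega$ with $\omega(t)\to0$ as $t\to0$.

For example, (1.1) holds if $\xi_i=a_i\zeta_i$, where an adversary chooses $a_i\ne0$ after seeing $(X,O,p)$ and the $\zeta_i$ are i.i.d. with any fixed atomless law. In both models, labels that obey the constraint may be chosen with knowledge of all the random variables.

The algorithm knows $n,d,\rho,\varepsilon$, the design and the model, including $\omega$. It does not know $\sigma$. We count exact real arithmetic operations, comparisons and square roots. We also count evaluations of elementary functions, which are never applied to quantities that depend on the labels. No LP oracle is used.

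Table 1: Sufficient sample sizes for polynomial-time recovery, with $n,\rho,\varepsilon$ fixed.

| Method | Outliers | Chebyshev samples | Uniform samples | Error |
|---|---|---|---|---|
| Berlekamp–Welch [19], $n=1$ | (A) | $(1+\varepsilon)D/(1-2\rho)$ | same | needs $\sigma=0$ |
| Kane et al. [14], $n=1$ | (A) | $O(d\log d)$ | $O(d^2)$ | $(2+\varepsilon)\sigma$ |
| Weighted LAD and medians [17] | (A) | $O(d^n\log d)$ | $O(d^{2n}\log d)$ | $(2+\varepsilon)\sigma$ |
| This work | (A) | $(1+\varepsilon)D/(1-2\rho)$ | same | $A\sigma$ |
| This work | (B) | $(1+\varepsilon)D/(1-\rho)$ | same | $A\sigma$ |

**Theorem 1.1** (Main theorem)**.** *Fix $n\ge1$, $0<\varepsilon\le1$, and one of the two models with its parameters. There are constants $C,d_0$ and a deterministic algorithm with the following guarantees whenever $d\ge d_0$ and $M\ge(1+\varepsilon)D/\alpha$.*

1. *With probability at least $1-1/d$, it returns $\widehat p\in\mathcal P_{d,n}$ with $\|\widehat p-p\|_\infty\le A\sigma$, where*
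$$A=\begin{cases}C\exp\big(C(d^n\log d/M)^{1/n}\big)&\text{for product-Chebyshev locations},\\ d^C\exp\big(C(d^{2n}/M)^{1/n}\big)&\text{for uniform locations}.\end{cases}$$
*In particular, $\widehat p=p$ when $\sigma=0$.*
2. *It performs at most $M^C$ operations on every input.*

For $n\ge2$, the Chebyshev amplification is therefore $d^{o(1)}$ already at $1+\varepsilon$ times the threshold. The next theorem shows that the thresholds and the exponents are the right ones.

**Theorem 1.2** (Converse)**.** *Fix $n,\rho,\varepsilon$, and let $d$ be large. The following statements hold for every estimator, whatever its running time.*

1. *Let $M\le(1-\varepsilon)D/\alpha$ and $\sigma=0$. Under any i.i.d. design, some instance has $\mathbb P(\widehat p\ne p)\ge2/5$. In model (B) this holds already for standard Gaussian $\xi_i$.*
2. *Let $M\ge D$ and $\sigma>0$. Put $M_*=d^n\log d$ for product-Chebyshev locations and $M_*=d^{2n}$ for uniform locations. There is $c=c(n)>0$ such that some instance without outliers has*
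$$\mathbb P\Big(\|\widehat p-p\|_\infty>c\exp\big(c(M_*/M)^{1/n}\big)\,\sigma\Big)\ge2/5.$$

**Proof overview.** After a change of variables and a weighting, $p$ becomes a band-limited function with about one degree of freedom per unit volume. On a window of side $L$, a tapered copy of this function agrees with a cosine polynomial of degree slightly above $L$, up to an error $e^{-cL}$ times its global size. We take $L^n=O(\log d)$, so that all candidate inlier sets in a window can be tried.

The difficulty is that this local search must amplify errors by much less than $e^{cL}$, whichever of the exponentially many candidate sets it selects. The hereditary norming theorem gives this down to the critical density. One pass over the windows then halves the global error, up to the noise level. A deletion procedure removes the dependence of the number of passes on scale.

## 2 Coordinates and algorithm

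This section puts both designs in a common form and specifies the algorithm. Constants $c,C$ depend only on the quantities fixed in Theorem 1.1.

Write $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. Let $\mathcal B$ be the class of real functions on $\mathbb R^n$ that are Fourier transforms of finite complex measures on $[-\pi,\pi]^n$. The following lemma is proved in Appendix A.1.

**Lemma 2.1** (Nyquist coordinates)**.** *Let $d\ge2$ and $1\le L\le d$ be integers. For the uniform design, also fix an integer $m\ge d$. One can construct:*

- *a bijection $x\mapsto t(x)$ from $[-1,1]^n$ onto a cube $\Omega$, carrying the design to the uniform law;*
- *a function $G$ with $|G|\le1$, and a linear map $q\mapsto\widetilde q$ from $\mathcal P_{d,n}$ to $\mathcal B$ with $\widetilde q(t(x))=G(t(x))\,q(x)$;*
- *a set $\mathcal N\subset\Omega$ of at most $3^nD$ nodes.*

*With $|q|_{\mathcal N}:=\max_{a\in\mathcal N}|\widetilde q(a)|$, they satisfy*

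$$\sup_{\mathbb R^n}|\widetilde q|\le\Lambda|q|_{\mathcal N},\qquad\|q\|_\infty\le\Gamma|q|_{\mathcal N}.\tag{2.1}$$

*Each node $a$ lies in an axis-parallel cube $J_a\subset\Omega$ of side $L$. If a face of $J_a$ is at distance less than $L/2$ from $a$, then reflection in that face preserves every $\widetilde q$.*

*For the Chebyshev design, $\Omega$ has side $d+1$ and $\Lambda=\Gamma=5^n$. For the uniform design, $\Omega$ has side $m+L$, $\Lambda=(C\log d)^n$, and $0\le\log\Gamma\le C(d^2/m+L+\log d)$.*

Let $\mathcal T_k$ be the span of the functions $\prod_j\cos(l_j\theta_j)$, $0\le l_j\le k$, on $[0,\pi]^n$. Given an integer $b$, divide this cube into $b^n$ congruent subcubes, called *cells*. Given points $\theta_i$, write $\|g\|_S=(\sum_{i\in S}g(\theta_i)^2)^{1/2}$. We use the same notation for vectors indexed by $i$.

**Parameters.** Fix $0<\gamma\le1/5$ with

$$(1-3\gamma/\alpha)(1+\varepsilon/2)\ge(1+5\gamma)^{n+1}.\tag{2.2}$$

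Put $\kappa=\gamma/8$ and $\beta=6/\alpha$, and take $b$ from Theorem 3.1. We form $K$ disjoint batches of $M_0$ samples each.

- For the Chebyshev design, $M_0=\lceil(1+\varepsilon)D/\alpha\rceil$ and $K=\lfloor M/M_0\rfloor$.
- For the uniform design, $M_0=M$, $K=1$, and $m=\lfloor(\alpha M/(1+\varepsilon))^{1/n}\rfloor\ge d+1$.

For a large constant $C_0$, set

$$L=\big\lceil C_0\big(1+(\log d/K)^{1/n}\big)\big\rceil,\quad s=\lceil\gamma L\rceil,\quad k=L+4s,\quad N=(k+1)^n.\tag{2.3}$$

We choose $C_0$ after $b$, and $d_0$ last. Thus $L$ may be assumed larger than any given constant. In particular, $k+1\le(1+5\gamma)L\le2L$. We may also assume

$$3^s\ge12n3^n\Lambda,\tag{2.4}$$

since $\Lambda$ is constant for the Chebyshev design, while $K=1$ and $\log\Lambda=O(\log\log d)$ for the uniform design.

Let $\lambda=M_0/\operatorname{vol}\Omega$ and $\nu=\lambda(L/b)^n$. For $d\ge d_0$, both designs have $1+\varepsilon/2\le\alpha\lambda\le3$. Together with (2.2), this gives

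$$(\alpha-3\gamma)\nu\ge(1+\gamma)N/b^n,\qquad(1+\gamma)\nu b^n\le\beta N.\tag{2.5}$$

**The local decoder.** Its input is a list $(\theta_i,Z_i)_{i\in I}$ with $\theta_i\in[0,\pi]^n$. If $|I|>\beta N$, it returns $0$. Otherwise call $S\subseteq I$ *admissible* if $I\setminus S$ has at most $(\rho+\gamma)\nu$ points in each cell. The decoder minimizes $\|P-Z\|_S$ over admissible $S$ and $P\in\mathcal T_k$, and returns the polynomial $\widehat P$ of a minimizing pair.

**The refinement map.** Let $\mathcal G_a$ be the group generated by reflections in the faces of $J_a$ at distance less than $L/2$ from $a$. There is at most one such face per coordinate. Define

$$w(t)=\prod_{j=1}^n\operatorname{sinc}(2t_j/L)^{2s},\qquad W_a(t)=\sum_{g\in\mathcal G_a}w(gt-a).\tag{2.6}$$

Then $0\le W_a\le2^n$ and $W_a(a)\ge1$. Let $\vartheta_a:J_a\to[0,\pi]^n$ be the natural translation and rescaling.

Let $q\in\mathcal P_{d,n}$ be the current estimate. For each node $a$ and each batch, let $I$ consist of the indices in the batch with $t(X_i)\in J_a$. Run the local decoder on

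$$\theta_i=\vartheta_a(t(X_i)),\qquad Z_i=c_i\,(Y_i-q(X_i)),\qquad c_i:=W_a(t(X_i))\,G(t(X_i)).\tag{2.7}$$

Let $v_a$ be a median, over the batches, of $\widehat P(\vartheta_a(a))/W_a(a)$. Compute $q_+\in\mathcal P_{d,n}$ that minimizes $\max_a|\widetilde q_+(a)-v_a|$ to within a factor of two, as in Appendix A.2. Set $\Psi(q)=q+q_+$.

**The estimator.** Let $T=\lceil\log_2(8\Gamma A_0\sqrt M)\rceil$, where $A_0=2^n3^{s+1}$. Start with $R=[M]$, and repeat the following round $M$ times.

1. Compute a least-squares fit $q_0\in\mathcal P_{d,n}$ to the samples in $R$.
2. Store $q=\Psi^T(q_0)$. The map $\Psi$ always uses the original batches.
3. Delete from $R$ an index that maximizes $|Y_i-q(X_i)|$.

Return a stored polynomial that minimizes $|\Psi(q)-q|_{\mathcal N}$.

## 3 Hereditary norming above the critical density

This section proves the main analytic statement. A set of about $N=\dim\mathcal T_k$ points is at the critical density, and we need only a slight excess in each of a bounded number of cells.

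**Theorem 3.1** (Hereditary norming)**.** *Fix $n\ge1$, $\gamma,\kappa\in(0,1]$ and $\beta\ge1$. There are integers $b,k_0$ with the following property. Let $k\ge k_0$ and $N=(k+1)^n$, and let $(\theta_i)_{i\in I}$ be i.i.d. uniform on $[0,\pi]^n$, with $|I|\le\beta N$. Call $S\subseteq I$ **dense** if it has at least $(1+\gamma)N/b^n$ points in every cell. With probability at least $1-e^{-N}$, every dense $S$ satisfies*

$$\|g\|_\infty\le e^{\kappa k}\|g\|_S\qquad(g\in\mathcal T_k).\tag{3.1}$$

Counts alone cannot give (3.1), because a deterministic dense set can lie in the zero set of some $g$. Nor does a direct union bound apply, because an i.i.d. set has a macroscopic hole with probability $e^{-O(N)}$. We therefore split a log-determinant into a coarse part, controlled by the cell counts, and a fine part, whose deviations are rare enough for a union bound.

Let $\mu$ be the uniform probability measure on $[0,\pi]^n$. For a function $u$, let $\bar u$ be the function that equals, on each cell, the average of $u$ over that cell.

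**Lemma 3.2** (Logarithms of trigonometric polynomials)**.** *Let $Q\in\mathcal T_{2k}$ satisfy $Q\ge1$, and put $u=k^{-1}\log Q$. Then*

$$\int|u-\bar u|\,d\mu\le C_nb^{-1/2},\tag{3.2}$$

$$\max u\le(2/y)^n\int u\,d\mu+4ny\qquad(0<y<1).\tag{3.3}$$

*Proof.* We factor $Q$ in one variable at a time, regarding it as an even function on the torus. With the other variables fixed, the Fejér–Riesz theorem gives

$$u(\theta)=\text{const}+\frac2k\sum_{j=1}^{2k}\log|1-z_je^{i\theta}|,\qquad|z_j|<1.\tag{3.4}$$

For $l\ne0$, the $l$th Fourier coefficient of $u$ therefore has modulus at most $2/|l|$. By Parseval's identity, with normalized measure,

$$\|u(\cdot+t)-u\|_2^2\le\sum_{l\ne0}\frac4{l^2}\min\{4,l^2t^2\}\le C|t|.$$

Applying this in each coordinate proves (3.2), because

$$\int|u-\bar u|\,d\mu\le b^n\sum_{\text{cells }E}\iint_{E\times E}|u(\theta)-u(\theta')|\,d\mu\,d\mu\le4^n\sup_{|t|_\infty\le\pi/b}\|u(\cdot+t)-u\|_{L^1(\mathbb T^n)}.$$

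Next put $r=1-y$. Convolution with the Poisson kernel of radius $r$ replaces $z_j$ by $rz_j$ in (3.4). For $|z|\le1$ we have $|1-z|\le\frac2{1+r}|1-rz|$. So this convolution lowers $u$ pointwise by at most $4\log\frac2{1+r}\le4y$. Since the kernel is positive and has mean one, convolving in all $n$ variables lowers $u$ by at most $4ny$. The product kernel is at most $(2/y)^n$ and $u\ge0$, which gives (3.3). □

Let $\phi(\theta)\in\mathbb R^N$ list the cosine products, normalized in $L^2(\mu)$. They are orthonormal, and $|\phi(\theta)|^2\le2^nN$. For a list of points, put

$$H(x_1,\dots,x_j)=\sum_{i\le j}\phi(x_i)\phi(x_i)^{\mathsf T}.$$

**Lemma 3.3** (Determinant at the critical density)**.** *If $U_1,\dots,U_N$ are i.i.d. with law $\mu$, then*
$$\mathbb E\log\det H(U_1,\dots,U_N)\ge-nN\log2.$$

*Proof.* We use the integrality of the determinant. Replace each basis factor $\sqrt2\cos l\theta$ by $e^{il\theta}+e^{-il\theta}$. This multiplies each basis function by at most $2^{n/2}$. The $N\times N$ evaluation determinant becomes a Laurent polynomial $F$ in $nN$ variables with integer coefficients. It is nonzero because the basis functions are linearly independent.

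By evenness, $\mathbb E\log|F|$ is an average over the torus. Jensen's formula, applied to one variable at a time, bounds this average below by the logarithm of the modulus of the lexicographically leading coefficient. That coefficient is a nonzero integer, so $\mathbb E\log|F|\ge0$. Finally, $\det H\ge2^{-nN}|F|^2$. □

*Proof of Theorem 3.1.* We reveal the points of a candidate set in random order and follow a regularized log-determinant. If the set is not norming, its last $\gamma N$ points raise this quantity by more than a trace bound permits.

Set

$$\tau=e^{-\kappa k},\qquad c_*=\frac\kappa4\Big(\frac\kappa{32n}\Big)^n,\qquad\eta=\frac{\gamma c_*}2,\qquad J=b^n\Big\lceil\frac{(1+\gamma)N}{b^n}\Big\rceil.$$

We may assume $J\le|I|$, since otherwise no set is dense. Every dense set contains a *balanced* set, meaning one with exactly $J/b^n$ points in each cell. It suffices to show that the matrix $H_S$ of each balanced set has all its eigenvalues above $\tau$. Indeed, for large $k$ this gives

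$$\|g\|_\infty^2\le2^nN\|g\|_{L^2(\mu)}^2\le2^nN\tau^{-1}\|g\|_S^2\le e^{2\kappa k}\|g\|_S^2.$$

*Step 1: a telescoping identity.* For a positive semidefinite matrix $H$, define

$$F(H)=\frac1k\log\det(\tau\,\mathrm{Id}+H),\qquad u_H=\frac1k\log\big(1+\phi^{\mathsf T}(\tau\,\mathrm{Id}+H)^{-1}\phi\big).$$

Adding a point $x$ increases $F$ by $u_H(x)$. The function $u_H$ satisfies (3.2), and $0\le u_H\le k^{-1}\log(1+2^nNe^k)\le2$ for large $k$.

Given $x_1,\dots,x_J$, let $U_1,\dots,U_N$ be auxiliary i.i.d. points with law $\mu$. Put

$$\Phi_i=\mathbb E_U\,F\big(H(x_1,\dots,x_i,U_{i+1},\dots,U_N)\big),\qquad u_i=\mathbb E_U\,u_{H(x_1,\dots,x_{i-1},U_{i+1},\dots,U_N)}.$$

There are no auxiliary points when $i\ge N$. The function $u_i$ depends only on $x_1,\dots,x_{i-1}$, takes values in $[0,2]$, and satisfies (3.2) by convexity. The increment $\Phi_i-\Phi_{i-1}$ equals $u_i(x_i)-\int u_i\,d\mu$ for $i\le N$, and $u_i(x_i)$ for $i>N$. Hence

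$$\sum_{i>N}\int u_i\,d\mu=(\Phi_J-\Phi_0)+\sum_{i\le J}\Big(\int u_i\,d\mu-\bar u_i(x_i)\Big)+\sum_{i\le J}\big(\bar u_i(x_i)-u_i(x_i)\big).\tag{3.5}$$

Lemma 3.3 bounds $\Phi_0$ below. The arithmetic–geometric mean inequality for eigenvalues bounds $\Phi_J$ above. Together they give

$$\Phi_J-\Phi_0\le\frac Nk\big(\log(1+2^nJ)+n\log2\big)=o(N).\tag{3.6}$$

*Step 2: the fine part, for all subsets at once.* Let $\Delta(x_1,\dots,x_J)=\sum_i|u_i(x_i)-\bar u_i(x_i)|$. Put $t=(1+\beta\log4)/\eta$, and choose $b$ so that $e^{2t}C_nb^{-1/2}\le1$. This choice does not depend on $k$.

For $0\le v\le2$ we have $e^{tv}\le1+e^{2t}v$. If the $x_i$ are i.i.d. with law $\mu$, successive conditioning and (3.2) therefore give $\mathbb Ee^{t\Delta}\le2^J$.

For a fixed index set $S\subseteq I$ of size $J$, let $\Delta_S$ be the average of $\Delta$ over all orderings of $(\theta_i)_{i\in S}$. Jensen's inequality gives $\mathbb Ee^{t\Delta_S}\le2^J$. By Markov's inequality and a union bound,

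$$\Delta_S\le\eta N\quad\text{for every }S\subseteq I\text{ of size }J,\tag{3.7}$$

except with probability at most $4^{\beta N}e^{-t\eta N}=e^{-N}$. From now on, fix points that satisfy (3.7).

*Step 3: the coarse part.* Let $x_1,\dots,x_J$ be a uniformly random ordering of a balanced set $S$. Given its predecessors, $x_i$ is uniform among the $j=J-i+1$ remaining points. Let $f_E$ be the fraction of these points in cell $E$. The conditional expectation of $\int u_i\,d\mu-\bar u_i(x_i)$ is at most $2\sum_E|f_E-b^{-n}|$.

The remaining points form a uniform $j$-subset of $S$. So $f_E$ has mean $b^{-n}$ and variance at most $b^{-n}/j$. The first sum on the right of (3.5) therefore has expectation at most

$$\sum_{j=1}^J2b^{n/2}j^{-1/2}\le4b^{n/2}\sqrt J=o(N).$$

Averaging (3.5) over the ordering, and using (3.6) and (3.7), we obtain

$$\mathbb E\sum_{i>N}\int u_i\,d\mu\le(\eta+o(1))N,\tag{3.8}$$

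uniformly over balanced sets.

*Step 4: excluding a small eigenvalue.* Suppose that $v^{\mathsf T}H_Sv\le\tau$ for a unit vector $v$, and put $g=v^{\mathsf T}\phi$. For $i>N$, we have $u_i=u_H$ with $H\preceq H_S$. The Cauchy–Schwarz inequality gives

$$u_i\ge u:=k^{-1}\log\big(1+g^2/(2\tau)\big).$$

Since $\max g^2\ge1$, we have $\max u\ge\kappa/2$ for large $k$. Now (3.3) with $y=\kappa/(16n)$ gives $\int u\,d\mu\ge c_*$. The left side of (3.8) is thus at least $\gamma Nc_*=2\eta N$. This is a contradiction for large $k$. □

## 4 Local decoding

We now apply Theorem 3.1 to the sets examined by the local decoder. This is the only part of the upper bound in which the two outlier models differ.

Fix a node and a batch, with $I,\theta_i,c_i$ as in (2.7). Let $I_0\subseteq I$ be the set of inliers. In model (B), put $z_i=c_iO_i\xi_i$. Say that a vector $Z$ is *$\eta$-consistent* with $P\in\mathcal T_k$ if:

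- in model (A), $|Z_i-P(\theta_i)|\le\eta$ for all $i\in I_0$;
- in model (B), $|Z_i-P(\theta_i)-z_i|\le\eta$ for all $i\in I$.

Call the batch *reliable* at this node if the following hold for all $P\in\mathcal T_k$, all $\eta\ge0$ and all $Z$:

$$\|P\|_\infty\le3^s\max_{i\in I_0}|P(\theta_i)|,\tag{4.1}$$

$$Z\text{ is }\eta\text{-consistent with }P\quad\Longrightarrow\quad\|\widehat P-P\|_\infty\le3^s\eta.\tag{4.2}$$

**Proposition 4.1** (Reliable batches)**.** *With probability at least $1-1/d$, more than half of the batches are reliable at every node.*

*Proof.* We define two events for each node and batch, show that they imply reliability, and finish with a union bound. Put $h=e^{\kappa k}$. For large $L$,

$$6\beta N\le h,\qquad h^4\le e^{\gamma L}\le3^s.\tag{4.3}$$

Let $\mathcal E_1$ be the event that:

- each cell contains between $(1-\gamma)\nu$ and $(1+\gamma)\nu$ points;
- each cell contains at most $(\rho+\gamma)\nu$ outliers;
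- (3.1) holds for all dense sets.

The first condition implies $|I|\le\beta N$, by (2.5). Each cell count has mean $\nu\ge(L/b)^n$, and, given $I$, the $\theta_i$ are i.i.d. uniform. Bernstein's inequality and Theorem 3.1 give

$$\mathbb P(\mathcal E_1^c)\le3b^ne^{-\gamma^2\nu/3}+e^{-N}.$$

On $\mathcal E_1$, the set $I_0$ is admissible, and it is dense by (2.5). This proves (4.1).

Now let $Z$ be $\eta$-consistent with $P$. Let $(S,\widehat P)$ be the decoder's minimizing pair, and put $g=\widehat P-P$ and $\eta'=2\sqrt{|I|}\,\eta$. Comparison with the pair $(I_0,P)$ gives

$$\|\widehat P-Z\|_S\le\eta'/2.\tag{4.4}$$

*Model (A).* Every cell contains at least $(1-2\rho-3\gamma)\nu$ points of $S\cap I_0$. This set is therefore dense, by (2.5). Hence $\|g\|_\infty\le h\|g\|_{S\cap I_0}\le h\eta'\le3^s\eta$, which is (4.2).

*Model (B).* Put $r=\lfloor\gamma\nu\rfloor$, so that $r\ge cN$. For $V\subseteq S'\subseteq I$, let $g_{S',V}\in\mathcal T_k$ be the least-squares fit to $z$ on $S'\setminus V$ of least $L^2(\mu)$ norm. Let $\mathcal E_2$ be the event that no such pair with $|V|=r$ satisfies

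$$z_i\ne0\quad\text{and}\quad|z_i-g_{S',V}(\theta_i)|\le|z_i|/h\qquad\text{for all }i\in V.\tag{4.5}$$

The fit $g_{S',V}$ does not depend on the $\xi_i$ with $i\in V$. By (1.1), for large $L$,

$$\mathbb P(\mathcal E_1\setminus\mathcal E_2\mid X,O)\le3^{\beta N}\omega(1/h)^r\le e^{-N}.$$

Assume $\mathcal E_1\cap\mathcal E_2$. Consistency and (4.4) give $\|g-z\|_S\le\eta'$. Let $V$ consist of $r$ indices of $S$ with the largest $|z_i|$, and let $z_*=\min_{i\in V}|z_i|$. Every cell contains at least $(1-\rho-3\gamma)\nu$ points of $S\setminus V$, so this set is dense. Least squares is an orthogonal projection, so

$$\|g_{S,V}-g\|_\infty\le h\|g_{S,V}-g\|_{S\setminus V}\le h\|z-g\|_{S\setminus V}\le h\eta'.$$

Thus $|z_i-g_{S,V}(\theta_i)|\le2h\eta'$ for $i\in V$. If $z_*>2h^2\eta'$, then (4.5) holds, contrary to $\mathcal E_2$. Hence $z_*\le2h^2\eta'$. Since $|z_i|\le z_*$ on $S\setminus V$, (4.3) gives

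$$\|g\|_\infty\le h\|g\|_{S\setminus V}\le h\big(\eta'+\sqrt{|I|}\,z_*\big)\le6h^3|I|\,\eta\le3^s\eta.$$

This is (4.2).

*The union bound.* Fix a node. The events $\mathcal E_1$ of different batches are independent and are determined by $(X,O)$. The events $\mathcal E_2$ are independent given $(X,O)$. So any $j$ specified batches are all unreliable with probability at most

$$\big(3b^ne^{-\gamma^2\nu/3}+2e^{-N}\big)^j\le e^{-cL^nj},$$

where $c$ does not depend on $C_0$. The probability that at least half of the batches are unreliable is at most

$$2^Ke^{-cL^nK/2}\le e^{-cL^nK/4}\le d^{-cC_0^n/4}.$$

There are at most $(6d)^n$ nodes, so a large $C_0$ completes the proof. □

We call the event in Proposition 4.1 the *good event*. It covers all label vectors at once, so the same samples can be used in every refinement.

## 5 Folding and contraction

This section shows that each window presents a valid instance to the local decoder. The truncation error is of order $9^{-s}$ and the decoder amplifies it by at most $3^s$, which leaves a contraction.

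**Lemma 5.1** (Folding)**.** *For every $e\in\mathcal P_{d,n}$ and every node $a$, there is $P\in\mathcal T_k$ such that*

$$|P(\vartheta_a(t))-W_a(t)\,\widetilde e(t)|\le n3^n9^{-s}\Lambda|e|_{\mathcal N}\qquad(t\in J_a).\tag{5.1}$$

*Proof.* We sum a tapered copy of $\widetilde e$ over all reflections of the window. Let $f(t)=\widetilde e(t)w(t-a)$. This function is continuous and is $O(\prod_j(1+|t_j|)^{-2})$. In each coordinate, its spectrum lies within $\pi+4\pi s/L=\pi k/L$ of the origin. By Poisson summation, its periodization over $(2L\mathbb Z)^n$ is a trigonometric polynomial of degree at most $k$ in each coordinate of $\vartheta_a(t)$.

Now add the $2^n$ reflections of this periodization in the faces through the lowest corner of $J_a$. The result is $P\circ\vartheta_a$ for some $P\in\mathcal T_k$. It equals $\sum_gf(gt)$, where $g$ runs over the group generated by reflections in all faces of $J_a$.

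By Lemma 2.1, the terms with $g\in\mathcal G_a$ add up to $W_a(t)\widetilde e(t)$. To bound the other terms, consider one coordinate. The reflected copies of the window tile the line, and each contains one image of $t$. The images coming from $\mathcal G_a$ have total taper weight at most $2$. On either side of $a$, the other images lie at distances at least $L/2,3L/2,5L/2,\dots$ from $a$. Their total weight is at most

$$2\sum_{j\ge0}\big(\pi(2j+1)\big)^{-2s}\le3\cdot9^{-s}.$$

In $n$ coordinates, the terms with $g\notin\mathcal G_a$ thus have total weight at most $(2+3\cdot9^{-s})^n-2^n\le n3^n9^{-s}$. The first bound in (2.1) finishes the proof. □

**Proposition 5.2** (Contraction)**.** *On the good event, all $q,e\in\mathcal P_{d,n}$ satisfy*

$$|\Psi(q)-p|_{\mathcal N}\le A_0\sigma+\tfrac12|q-p|_{\mathcal N},\tag{5.2}$$

$$|e|_{\mathcal N}\le A_0\max_{i:\,O_i=0}|e(X_i)|.\tag{5.3}$$

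*Proof.* We combine Lemma 5.1 first with (4.2), and then with (4.1). Let $\delta$ denote the right side of (5.1). By (2.4), $2\cdot3^s\delta\le|e|_{\mathcal N}/6$.

For (5.2), take $e=p-q$ and fix a node $a$. Since $|c_i|\le2^n$, the labels (2.7) are $(2^n\sigma+\delta)$-consistent with the polynomial $P$ of Lemma 5.1. Since $W_a(a)\ge1$, every reliable batch satisfies

$$\Big|\frac{\widehat P(\vartheta_a(a))}{W_a(a)}-\widetilde e(a)\Big|\le3^s(2^n\sigma+\delta)+\delta\le2^n3^s\sigma+\tfrac16|e|_{\mathcal N}=:\eta.$$

More than half of the batches are reliable, so $|v_a-\widetilde e(a)|\le\eta$ for every $a$. The approximate minimax fit therefore has $\max_a|\widetilde q_+(a)-v_a|\le2\eta$. Hence $|q_+-e|_{\mathcal N}\le3\eta$, which is (5.2).

For (5.3), let $\mathfrak m$ be the maximum on its right side, and fix a reliable batch at $a$. By (5.1), $|P(\theta_i)|\le2^n\mathfrak m+\delta$ at its inliers. By (4.1) and (5.1),

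$$|\widetilde e(a)|\le3^s(2^n\mathfrak m+\delta)+\delta\le2^n3^s\mathfrak m+\tfrac16|e|_{\mathcal N}.$$

Maximize over $a$ and absorb the last term. □

## 6 Scale independence and computational scope

Iterating (5.2) from zero would take about $\log(\|p\|_\infty/\sigma)$ steps, and would give no finite bound at $\sigma=0$. The deletion rounds avoid this: each round either reaches the noise level or identifies an outlier.

**Proposition 6.1** (Final error)**.** *On the good event, $\|\widehat p-p\|_\infty\le16\Gamma A_0\sigma$.*

*Proof.* We show that some stored polynomial is accurate, and then that the final selection loses only a constant factor.

Consider a round in which $R$ still contains every inlier, and let $\Delta=\max_{i\in R}|Y_i-p(X_i)|$. Least squares is an orthogonal projection, so $|(q_0-p)(X_i)|\le\sqrt M\Delta$ for $i\in R$. By (5.3), $|q_0-p|_{\mathcal N}\le A_0\sqrt M\Delta$. By (5.2) and the choice of $T$, the stored polynomial satisfies

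$$|q-p|_{\mathcal N}\le2A_0\sigma+\frac\Delta{8\Gamma}.\tag{6.1}$$

Suppose that $\Delta>16\Gamma A_0\sigma$. Then (2.1) gives $\|q-p\|_\infty<\Delta/4$. The deleted index therefore has $|Y_i-p(X_i)|>\Delta/2>\sigma$. It is an outlier, so $R$ still contains every inlier in the next round.

There are fewer than $M$ outliers. Some round consequently has $\Delta\le16\Gamma A_0\sigma$ while $R$ contains every inlier. Its stored polynomial satisfies $|q-p|_{\mathcal N}\le4A_0\sigma$ by (6.1), and hence $|\Psi(q)-q|_{\mathcal N}\le7A_0\sigma$ by (5.2).

The selected polynomial $\widehat p$ obeys this last bound too. Therefore

$$|\widehat p-p|_{\mathcal N}\le7A_0\sigma+A_0\sigma+\tfrac12|\widehat p-p|_{\mathcal N}.$$

Rearranging and applying (2.1) proves the claim. □

*Proof of Theorem 1.1.* It remains to evaluate the error bound and count operations. We have $\log A_0=O(L)$. For the Chebyshev design, $\Gamma=5^n$ and $K\ge cM/d^n$. For the uniform design, $m\ge cM^{1/n}$ and $L=O(\log d)$. Propositions 4.1 and 6.1 now give the stated probability and values of $A$.

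On any input, a call to the local decoder solves at most $2^{\beta N}$ least-squares problems. This number is $d^{O(1)}$, because $N\le(2L)^n=O(\log d)$. One evaluation of $\Psi$ makes $K|\mathcal N|$ such calls and one approximate minimax fit. There are $M(T+1)$ evaluations, and $T=O(d+\log M)$. The constructions in Appendix A also take $M^{O(1)}$ operations. None of these bounds involves the labels. □

## 7 Matching lower bounds

This section proves Theorem 1.2. The competing polynomials depend on the sample locations, whereas $p$ must be fixed in advance. A wide Gaussian prior reconciles these two requirements.

**Lemma 7.1** (Indistinguishable instances)**.** *Let $U$ consist of $(X,O)$ and auxiliary random variables, and let the labels be a function $Y(p,U)$. Suppose that $U\mapsto U'$ is a measure-preserving involution that fixes $X$. Suppose also that $f(U)\in\mathcal P_{d,n}$ satisfies $Y(p,U)=Y(p+f(U),U')$ for all $p$. Then every estimator and every $r\ge0$ satisfy*

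$$\sup_p\mathbb P(\|\widehat p-p\|_\infty>r)\ge\tfrac12\mathbb P(\|f(U)\|_\infty>2r).$$

*Proof.* Give $p$ independent Gaussian coefficients of variance $v$, independent of $U$. As $v\to\infty$, dominated convergence shows that the total variation distance between the laws of $(p,U)$ and $(p+f(U),U')$ tends to zero. The two instances give the same data. When $\|f(U)\|_\infty>2r$, any output has error greater than $r$ on at least one of them. □

The auxiliary variables can be generated from $(X,O)$ and independent coins. By averaging, those coins can be fixed, so the lemma yields an instance of the model in Section 1.

*Proof of Theorem 1.2(1).* In each model we find a nonzero polynomial that the data cannot detect.

In model (A), mark the indices independently with $+1,-1,0$, with probabilities $\rho,\rho,1-2\rho$. Draw a uniform sign $\chi$, and let the outliers be the indices marked $\chi$. The $O_i$ are then i.i.d. with mean $\rho$. By Chebyshev's inequality, with probability $1-o(1)$ fewer than $D$ indices are marked $0$. In that case, choose a nonzero $e\in\mathcal P_{d,n}$ that vanishes at their locations, without reference to $\chi$. Otherwise take $e=0$.

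Set $Y_i=p(X_i)+\chi O_ie(X_i)$. Replacing $(p,\chi)$ by $(p+\chi e,-\chi)$ leaves every label unchanged. Lemma 7.1 with $r=0$ gives failure probability at least $1/2-o(1)$.

In model (B), let $\mathbb P(O_i=1)=\rho$. With probability $1-o(1)$ there are fewer than $D$ inliers, and we choose $e\ne0$ vanishing at their locations. Give $p$ a fixed nondegenerate Gaussian prior. The map

$$(p,(\xi_i)_i)\mapsto(p+te,(\xi_i-te(X_i))_i)$$

preserves the data and changes $p$. The total variation distance by which it changes the joint law tends to zero as $t\to0$. As in Lemma 7.1, the failure probability is at least $1/2-o(1)$. □

*Proof of Theorem 1.2(2).* We construct a polynomial that is small at every sample but large elsewhere. Suppose that, with probability at least $9/10$, there is $e\in\mathcal P_{d,n}$ with $\max_i|e(X_i)|\le1$ and $\|e\|_\infty\ge\Xi$. Take $e=0$ otherwise. Set $Y_i=p(X_i)+\chi\sigma e(X_i)$ for a uniform sign $\chi$. Lemma 7.1, with $\chi'=-\chi$ and $f=2\chi\sigma e$, gives error greater than $\Xi\sigma/2$ with probability at least $2/5$. It remains to find $e$.

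Write $x_j=\cos\theta_j$. For integers $\ell\ge1$ and $s\ge0$, put $\theta_0=\pi/(2\ell)$ and

$$F(t)=\Big(\frac{\sin2\ell t}{4\ell\sin(t/2)}\Big)^{2s},\qquad v_\varphi(\theta)=F(\theta-\varphi)+F(\theta+\varphi).$$

The function $v_\varphi$ is a polynomial in $\cos\theta$ of degree at most $4\ell s$. For $\theta,\varphi\in[0,\pi]$,

$$v_\varphi(\varphi)\ge1,\qquad0\le v_\varphi(\theta)\le2\min\Big\{1,\frac{\theta_0}{2|\theta-\varphi|}\Big\}^{2s}.\tag{7.1}$$

*Chebyshev locations.* Take $\ell=\lceil(4M/\log d)^{1/n}\rceil$, and divide the angular cube into $\ell^n$ equal cubes. Each is empty with probability $(1-\ell^{-n})^M\ge d^{-1/2}$. The expected number of empty cubes thus tends to infinity. These events are pairwise negatively correlated, so some cube is empty with probability $1-o(1)$.

Let $\varphi$ be its center, and take $s=\lfloor d/(4\ell)\rfloor$. By (7.1), $\prod_jv_{\varphi_j}(\theta_j)$ is at least $1$ at $\varphi$ and at most $2^n4^{-s}$ at every sample. We obtain $\Xi=2^{-n}4^s$, with $s\ge c(d^n\log d/M)^{1/n}-1$.

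*Uniform locations.* Take

$$\ell=\Big\lceil\frac{1000nM^{1/n}}d\Big\rceil,\qquad s=\Big\lfloor\frac d{8\ell}\Big\rfloor,\qquad r=\Big\lfloor\frac{30M^{1/n}}{\ell^2}\Big\rfloor.$$

Then $4nr\le s$. The angular corner $[0,2\theta_0]^n$ has probability $\sin^{2n}\theta_0\le(3/\ell^2)^n$. By Markov's inequality, with probability at least $9/10$ it contains fewer than $(r+1)^n$ samples.

Choose a nonzero $e_1\in\mathcal P_{r,n}$ that vanishes at those samples. Normalize it so that its maximum modulus on the smaller corner $[0,\theta_0]^n$ is $1$, attained at $\varphi$. Chebyshev's bound on the growth of a polynomial outside an interval, applied in each coordinate, gives

$$|e_1|\le\prod_j\max\{1,2\theta_j/\theta_0\}^{2r}.$$

The polynomial $e_1\prod_jv_{\varphi_j}$ has degree at most $r+4\ell s\le d$ in each variable, and modulus at least $1$ at $\varphi$. By (7.1), coordinate $j$ contributes a factor of at most $2\cdot16^r$ to its modulus if $\theta_j\le2\theta_0$. If $\theta_j>2\theta_0$, the factor is at most

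$$2(\theta_0/\theta_j)^{2s}(2\theta_j/\theta_0)^{2r}\le2\cdot16^r4^{-s}.$$

This polynomial therefore vanishes at the samples in the corner and has modulus at most $2^n16^{nr}4^{-s}\le2^{n-s}$ at the other samples. We obtain $\Xi=2^{s-n}$. Since $M\ge D$, we have $s\ge cd^2/M^{1/n}-1$. □

## 8 Significance, related work, and limitations

We compare the theorems with earlier results in regression and coding, credit the borrowed ideas, and state what remains open.

Arora and Khot [3] introduced the regression problem, and Guruswami and Zuckerman [11] gave an efficient algorithm for $\rho<1/\log d$. Kane, Karmalkar and Price [14] reached every $\rho<1/2$ in one variable, and Arora et al. [2] treated several variables. The starting point of the present work is [17], which obtains error $(2+\varepsilon)\sigma$ with a scale-independent number of LP calls. We take the scheme of repeated refinement on residuals from [14], and the requirement of scale independence from [2, 17].

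The lower bounds in [2, 14] show that a *constant* approximation factor needs order $d^n\log d$ Chebyshev samples or $d^{2n}$ uniform samples. Theorems 1.1 and 1.2 describe what happens below those sample sizes. Recovery stays possible, and stays efficient, down to $D/\alpha$ samples, while the logarithm of the amplification grows like $(M_*/M)^{1/n}$. Medians over cells of width $O(1/d)$ cannot work near the threshold, because a constant fraction of those cells is empty. The norming inequality in [17] allows arbitrary points but requires one in every fine cell. Theorem 3.1 constrains only a bounded number of coarse counts, and uses randomness to control everything else.

At $\sigma=0$, the problem is to decode a real Reed–Solomon code, or a multivariate polynomial code at random points. In one variable, the Berlekamp–Welch algorithm [19] reaches rate $1-2\rho$. Brakensiek et al. [6] and Jeronimo [13] recently gave list decoders up to capacity for Reed–Solomon codes over prime fields. These results concern exact data, and we claim no novelty for the case $n=1$, $\sigma=0$.

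In several variables, the usual dimension count for an error locator requires about $D/((1-\rho)^{1/n}-\rho^{1/n})^n$ samples. For $n=2$ and $\rho=1/4$ this is about $7.5D$, against $(2+o(1))D$ as $\varepsilon\to0$ here. For general linear models with exact inliers, Diakonikolas, Park and Tzamos [9] give an efficient algorithm using $\widetilde O(D^3)$ samples. Donoho, Javanmard and Montanari [10] reach the information-theoretic limit of compressed sensing with specially designed, spatially coupled matrices. In our problem the matrix is prescribed.

Several ingredients come from elsewhere. The local decoder is a cellwise form of Rousseeuw's least trimmed squares [16]. Tapering by a power of the sinc function goes back to Helms and Thomas [12]. The deletion rounds follow the variable-fixing principle of Tardos [18]. The proof of Theorem 3.1 shares with Chatterjee and Dembo [7] the principle that a functional whose increments have low complexity is governed by coarse data. Berman [4] uses subharmonicity to prove large deviation principles for log-determinants. Lemma 3.3 rests on the classical fact that a nonzero integer polynomial has Mahler measure at least one.

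For equispaced univariate data without outliers, the exponent $d^2/M$ is due to Coppersmith and Rivlin [8]; see [1, 15] for its consequences for stability. Our choice of nodes for the uniform design is related to mock-Chebyshev interpolation [5]. Peaked polynomials were used for regression lower bounds in [2, 14].

The results have several limitations. The exponent $C$ and the degree $d_0$ depend badly on $n$ and $\varepsilon$, so the algorithm is not intended to be practical. For large $M$ we do not recover the factor $2+\varepsilon$. Under the uniform design, our upper and lower bounds differ when $M$ is much larger than $(d^2/\log d)^n$; the result of [17] applies once $M$ is of order $d^{2n}\log d$. Outlier positions must be random. Finally, we count real operations and make no claim about bit complexity.

## A Coordinates and minimax fitting

This appendix supplies the two deterministic constructions used in Section 2.

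### A.1 Proof of Lemma 2.1

*Chebyshev locations.* Put $t_j=(d+1)\arccos(x_j)/\pi$, $\Omega=[0,d+1]^n$ and $G=1$. Define

$$\widetilde q(t)=q\Big(\cos\frac{\pi t_1}{d+1},\dots,\cos\frac{\pi t_n}{d+1}\Big).$$

This function lies in $\mathcal B$ and is invariant under reflection in every face of $\Omega$.

Let $\mathcal N=\Omega\cap(\frac12\mathbb Z)^n$. In one variable, every point of $\Omega$ is within $1/4$ of a node. Bernstein's inequality gives $(1-\pi/4)\sup|\widetilde q|\le|q|_{\mathcal N}$. Applying this in each coordinate proves (2.1) with $\Lambda=\Gamma=5^n$.

In coordinate $j$, take the window to be $[a_j-L/2,a_j+L/2]$ if this interval fits in $[0,d+1]$. Otherwise take the interval of length $L$ at the nearer end. Any face closer than $L/2$ to $a$ then lies in a face of $\Omega$.

*Uniform locations.* Map the cube affinely onto $\Omega=[-L/2,m+L/2]^n$. We work in one variable and then take products.

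Choose $\mathcal J\subseteq\{0,\dots,m\}$ of size $d+1$ whose Lagrange basis polynomials $\ell_j$ satisfy $|\ell_j(i)|\le2$ for all $i\in\{0,\dots,m\}$. To find it, start from any set of this size, and exchange $j$ for $i$ whenever the bound fails. Each exchange more than doubles the modulus of the Vandermonde determinant, which lies between $1$ and $m^{(d+1)^2}$. So $O(d^2\log m)$ exchanges suffice.

The Coppersmith–Rivlin theorem ([8]; see [1, Theorem 2.2]) states that a polynomial of degree at most $d\le m$ that is bounded by $1$ on $\{0,\dots,m\}$ is bounded by $e^{Cd^2/m}$ on $[0,m]$, with $C$ absolute. By Chebyshev's growth bound, enlarging the interval by $L/2$ at each end costs a factor of at most $e^{d\sqrt{2L/m}}\le e^{d^2/m+L}$. Hence

$$|\ell_j|\le B:=2e^{(C+1)d^2/m+L}\quad\text{on }[-L/2,m+L/2].\tag{A.1}$$

Let $V(t)=\prod_{j\in\mathcal J}(t-j)$. For distinct $i,j\in\mathcal J$, Markov's inequality on $[0,m]$ gives

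$$|V'(i)/V'(j)|=|(i-j)\,\ell_j'(i)|\le2d^2B.$$

Define the entire function

$$G_1(t)=\frac{\min_{j\in\mathcal J}|V'(j)|}{d+1}\cdot\frac{\sin\pi t}{\pi V(t)}.$$

For $j\in\mathcal J$, we then have

$$\frac1{2d^2(d+1)B}\le|G_1(j)|\le\frac1{d+1}.\tag{A.2}$$

If $\deg q\le d$, the partial fraction expansion of $q/V$ gives

$$G_1(t)\,q(t)=\sum_{j\in\mathcal J}G_1(j)\,q(j)\operatorname{sinc}(t-j).\tag{A.3}$$

Thus $G_1q\in\mathcal B$. Taking $q=1$ and using (A.2) shows that $|G_1|\le1$. Also, $\sum_{j\in\mathcal J}|\operatorname{sinc}(t-j)|\le C\log d$, because the $d+1$ nodes are distinct integers.

In $n$ variables, set $G(t)=\prod_jG_1(t_j)$, $\widetilde q=Gq$ and $\mathcal N=\mathcal J^n$, where $q$ is written in the coordinates $t$. Applying (A.3) in each coordinate gives $\Lambda=(C\log d)^n$. Lagrange interpolation, (A.1) and (A.2) give $\Gamma=(2d^2(d+1)^2B^2)^n$. Finally, the cube of side $L$ centered at any node lies in $\Omega$, so no reflections are needed. □

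### A.2 Approximate minimax fitting

Let $E$ be a subspace of $\mathbb R^Q$, and let $v\in\mathbb R^Q$. In Section 2, $Q=|\mathcal N|$ and $E$ is the space of nodal values of the functions $\widetilde q$.

Let $u_0$ be the orthogonal projection of $v$ onto $E$, and put $r=\|v-u_0\|_2$. If $r=0$, return $u_0$. Otherwise the minimum of $\|u-v\|_\infty$ over $u\in E$ lies between $r/\sqrt Q$ and $r$. Every minimizer is within Euclidean distance $\sqrt Q\,r$ of $u_0$.

The objective is convex and $1$-Lipschitz in the Euclidean norm. Run $Q^2$ steps of projected subgradient descent from $u_0$, with step size $r/\sqrt Q$. The best iterate has value within $r/\sqrt Q$ of the minimum, and hence at most twice the minimum. The number of operations is polynomial in $Q$ and does not depend on the size of $v$.
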